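# The Price of Rerunning a Shuffle: Nearly Tight Bounds for Memoized Reports under User Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffler-based protocol of Wang et al. protects each user twice. Reports satisfy local differential privacy (LDP) in case the shufflers are corrupted, and the shufflers add $m$ fake reports in case the other users are. When a collection has to be repeated, users are advised to resend the same report. This preserves the first guarantee, but it can destroy the second.

We determine the cost of keeping both guarantees over $T$ runs, for histograms over $d$ values. We consider non-interactive protocols with one report per user per run, fresh fake reports in each run, and sufficiently many users. For fixed $T$ and $m=\lceil d^a\rceil$, where $0<a<1$ and $1/(1-a)$ is not an integer, the optimal mean squared error grows by a factor of exactly $T/\min\{T,\lfloor 1/(1-a)\rfloor\}$, in the limit of a large domain and strong amplification. For general $T$, with fake reports drawn independently and a local budget that is not too large, the factor is $\max\{1,\min\{T,\sqrt{dT/m}\}\}$ up to logarithms, until it becomes cheaper to give up amplification. The lower bounds allow arbitrary correlation among a user's reports. A version of them needs no collusion if the victim's report can be lost in some runs.

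## I. Introduction

Under LDP, each user randomizes her value before reporting it. Shuffling the reports strengthens the guarantee against the server [4, 6, 9]. Wang et al. [1] noted that this benefit disappears if the server obtains the other users' reports. Their protocol PEOS restores it by having the shufflers insert fake reports. With their hashing method SOLH, neither the number of fake reports nor the error grows with the domain size.

These guarantees concern one execution. If a shuffler stops serving, Wang et al. suggest running the protocol again with another shuffler, while users keep their old reports so that the local noise cannot be averaged out [1, Section V-C]. Reusing a report in this way is called *memoization* [10]. However, a server can receive an output and then claim that the run failed. It then holds two outputs in which the fake reports have changed and the victim's report has not. Intersecting them exposes that report.

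Users could do something more subtle. They could add a second layer of noise, use a smaller hash family, or answer in only some runs. This paper asks how much the best such strategy can achieve. Our contributions are:

- **An exact law for few runs** (Theorem 1). Fix $T$ and the privacy parameters, and let the domain grow, with $n\gg d^2$ users. With $d^a$ fresh fake reports per run and $1/(1-a)$ not an integer, a report can safely be used in $\lfloor 1/(1-a)\rfloor$ runs. No strategy does better, apart from a term that vanishes with the amplified privacy parameters. In particular, for $a<1/2$, allowing one rerun doubles the error in this limit.
- **A square-root law for many runs** (Theorem 2). With independent fake reports, enough users, and a local budget that is not too large, a report can be used in about $1+\sqrt{mT/d}$ of the $T$ runs. This is optimal up to logarithmic factors.
- **Lower bounds under other assumptions** (Theorem 3). If the victim's report can be lost in some runs, the lower bound also covers shufflers that reuse their fake reports. It then even covers a server that colludes with nobody, with $n+m$ in place of $m$.

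Thus the domain size, which SOLH removes from the cost of one run, returns as soon as runs can be repeated.

## II. Background

Each of $n$ users holds a value in $[d]$, and $f\in\mathbb R^d$ is the vector of frequencies. We write $|\cdot|$ for the Euclidean norm, $+$ for the union of multisets, and $\lesssim$ for inequality up to an absolute constant.

**Local Differential Privacy.** A randomized map $\mathcal A$ on $[d]$ is $(\epsilon,\delta)$-LDP if $\Pr[\mathcal A(v)\in E]\le e^\epsilon\Pr[\mathcal A(v')\in E]+\delta$ for all $v,v'$ and all events $E$. We omit $\delta$ when it is zero.

Throughout, $\epsilon_l>0$ is the local budget, and $\epsilon>0$ and $\delta\in(0,1)$ give the amplified guarantee. We set

$$K=e^{\epsilon_l},\qquad \kappa=\frac{(K-1)^2}{4K},\qquad \kappa_s=\frac{(e^\epsilon-1)^2}{e^\epsilon}+2\delta K .$$

For large domains and many users, the optimal mean squared error under $\epsilon_l$-LDP is about $1/(n\kappa)$ [22, 23]. For small $\epsilon$ and negligible $\delta$, we have $\kappa_s\approx\epsilon^2$.

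## III. Problem Definition and Existing Techniques

### A. Problem Definition

**Protocols.** A $T$-run protocol has three parts. Any public parameters are fixed.

1. All users apply the same $\epsilon_l$-LDP randomizer, with independent coins, to obtain a tuple $Y=(Y_1,\dots,Y_T)$. The report $Y_t$ is submitted in run $t$. The coordinates may be correlated arbitrarily, and they range over any finite set. LDP is required of the whole tuple.
2. In run $t$ the shufflers add a multiset $F_t$ of at most $m$ fake reports, where $m\ge1$, and output the multiset of all reports. The fake reports are independent of the users' values and coins.
3. An estimate $\hat f_t$ is computed from the output of run $t$ alone, since an honest server may hold no other output.

The fake reports are *fresh* if $F_1,\dots,F_T$ are independent. They are *independent within runs* if each $F_t$ consists of a fixed number of independent draws. Separate executions of PEOS have both properties.

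The error of a protocol is

$$\mathrm{Err}=\max_{\text{datasets}}\ \frac1T\sum_{t=1}^T\frac1d\,\mathbb E|\hat f_t-f|^2 .$$

A lower bound on Err also bounds the error of the worst run. Our protocols have the same error in every run.

**Adversaries.** We follow [1]. The LDP requirement handles a server that corrupts the shufflers. The adversary $\mathsf{Adv}$ is the server alone, and it sees all $T$ outputs. The adversary $\mathsf{Adv}_u$ also knows the reports of all users but one, the victim. After removing them, it sees $(F_t+\{Y_t\})_{t\le T}$. A protocol is *private* against an adversary if that adversary's view is an $(\epsilon,\delta)$-LDP function of the victim's value, whatever the other values are.

A protocol is *private under losses* if this remains true whenever the victim's report is deleted from any fixed set of runs. No party's behavior depends on that set. Error is always measured without losses.

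### B. Existing Techniques

**Memoization.** Suppose the victim repeats one report, and the fake reports are fresh and uniform over a space of size $Q$. With probability at least $1-m^2/Q$, no fake report of the first run equals one of the second. The victim's report is then the only one that $\mathsf{Adv}_u$ sees in both.

For example, take SOLH with 32-bit seeds and 45 hash values. The bound in [1] gives $\epsilon\le 1$ and $\delta=10^{-9}$ for one run with $m=13{,}500$. After a second run, the report is exposed with probability above $0.999$.

**Safe Alternatives.** Users can memoize an $\epsilon$-LDP report. This gives up amplification and has error of order $1/(n\epsilon^2)$ for $\epsilon\le1$. Alternatively, each user can answer in one random run, as in the usual practice of partitioning users. This has error about $T/(n\kappa)$.

### C. Our Results

**Theorem 1 (few runs).** *Fix $T,\epsilon_l,\epsilon,\delta$ and $a\in(0,1)$ such that $1/(1-a)$ is not an integer. Put*

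$$\tau=\min\{T,\lfloor 1/(1-a)\rfloor\}.$$

*Let $d\to\infty$ with $m=\lceil d^a\rceil$ and $n/d^2\to\infty$. Let $\mathrm{Err}^\star$ be the infimum of the error over protocols that use fresh fake reports and are private against $\mathsf{Adv}_u$. Then*

$$\frac1{\kappa\tau/T+\kappa_s}\ \le\ \liminf n\,\mathrm{Err}^\star\ \le\ \limsup n\,\mathrm{Err}^\star\ \le\ \frac1{\kappa\tau/T}.$$

The two sides meet as $\epsilon,\delta\to0$. The limit is a staircase in $m$, with steps at $d^{1/2},d^{2/3},\dots,d^{1-1/T}$. The theorem allows any correlation among the fake reports of one run.

**Theorem 2 (many runs).** *Let $L=\ln(16T/\delta)$. Assume*

$$\epsilon\le\min\{1,\epsilon_l\},\qquad \delta\le\frac{\epsilon^2}{K},\qquad K\le\frac{\epsilon^2\min\{m,d\}}{400L},\qquad n\ge\max\Big\{mT,\frac{5d^2}{\epsilon^2}\Big\}.$$

*Consider protocols that are private against $\mathsf{Adv}_u$ and whose fake reports are fresh and independent within runs. Their optimal error satisfies*

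$$\frac{1}{\ln^2(2T)\ln(2mT)}\cdot\frac1{n\rho^\star}\ \lesssim\ \mathrm{Err}^\star\ \lesssim\ \frac{\sqrt L}{n\rho^\star},\qquad\text{where}\quad \rho^\star=\epsilon^2+\kappa\min\Big\{1,\ \frac1T+\sqrt{\frac m{dT}}\Big\}.$$

The bound on $K$ in terms of $m$ is essentially the condition that PEOS with SOLH already needs for one run. The lower bound in Theorem 2 is a special case of the following result.

**Theorem 3 (general lower bound).** *Let $d\ge4$ and $\kappa\le d/64$. Suppose that one of the following holds.*

- *(a) The fake reports are fresh and the protocol is private against $\mathsf{Adv}_u$. Put $N=m$.*
- *(b) The protocol is private against $\mathsf{Adv}_u$ under losses. Put $N=m$.*
- *(c) The protocol is private against $\mathsf{Adv}$ under losses. Put $N=n+m$.*

*Let $\Lambda=\ln(2T)\sqrt{\ln(2NT)}$ and*

$$\Phi=\kappa_s+\Lambda^2\kappa\cdot\begin{cases}1/T+\sqrt{N/(dT)}&\text{if the fake reports are independent within runs,}\\ 1/T+N/d&\text{otherwise.}\end{cases}$$

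*If $n\ge5120\,d$, then $\mathrm{Err}\gtrsim1/(n\min\{\Phi,\kappa\}+d^2)$. If every $\hat f_t$ is unbiased on every dataset, then $\mathrm{Err}\gtrsim1/(n\min\{\Phi,\kappa\})$ for all $n$.*

## IV. Improving Utility over Repeated Runs

We first present a protocol, *Thinned Replay*, that attains the upper bounds. It uses a report space of size $O(d)$, so that fake reports repeat by chance. Users then repeat their reports no more often than chance can explain.

### A. Thinned Replay

**Base Randomizer.** Let $\Omega$ be a set of size $M$, with subsets $B_1,\dots,B_d$ of equal size. Let $P_v(y)$ be proportional to $K$ on $B_v$ and to $1$ elsewhere. This randomizer is $\epsilon_l$-LDP, and $P_v(y)\le K/M$.

A *decoder of cost $w$* is a map $\varphi:\Omega\to\mathbb R^d$ with three properties. Its mean under $P_v$ is the basis vector $\mathbf e_v$. Its mean under the uniform distribution is zero. Under each of these distributions, $\mathbb E|\varphi|^2\le wd$. We use two known constructions.

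*Hadamard response* [2]. Suppose $K\le d$. Let $b=\lceil K\rceil$, let $h$ be the least power of two exceeding $\lceil d/b\rceil$, and let $\Omega=[b]\times[h]$. Then $d\le M\le4d$. Let $H$ be the Sylvester–Hadamard matrix of order $h$. Assign to each $v$ a distinct pair $(i,j)$, where $i\in[b]$ and $j$ is a nonconstant row. Put

$$B_v=\{(i,x):H_{jx}=1\},\qquad \varphi_v(i',x)=\mathbf 1\{i'=i\}\,H_{jx}\,\frac{2b+K-1}{K-1}.$$

Orthogonality of the rows gives the required means. Also $|\varphi|^2\le(4d/K)(4K)^2/(K-1)^2$, so we can take $w=16/\kappa$.

*Affine hashing* [12]. Fix a prime $q$, and identify the values with distinct points of $\mathbb F_q^k$, where $k=\lceil\log_qd\rceil$. Let $\Omega$ be the set of affine maps $\mathbb F_q^k\to\mathbb F_q$, so that $d\le M\le q^2d$. Fix a subset of $\mathbb F_q$ of density $\beta=\lceil q/(K+1)\rceil/q$, and let $B_v$ contain the maps that send $v$ into it. Under the uniform distribution, the events $B_v$ are pairwise independent. Hence

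$$\varphi_v=c\,(\mathbf 1_{B_v}-\beta),\qquad c=\frac{1+(K-1)\beta}{(K-1)\beta(1-\beta)},$$

is a decoder of cost $w=c^2\beta(1-\beta)+c^2/d$. This cost tends to $1/\kappa$ as $d\to\infty$ and then $q\to\infty$.

**The Protocol.** Let $\bot$ be a blank report, with $\varphi(\bot)=0$.

- *User with value $v$.* Draw $y^\circ\sim P_v$ once. Independently, draw a set $I\subseteq[T]$ of active runs that contains each run with probability $p$. Send $y^\circ$ in the active runs and $\bot$ in the others.
- *Shufflers.* In each run, add $m$ new independent reports. Each is $\bot$ with probability $1/2$, and uniform on $\Omega$ otherwise.
- *Server.* Output $\hat f_t=\frac1{np}\sum_y\varphi(y)$, where the sum is over the output of run $t$.

The estimate is unbiased. Adding the variances of its terms gives

$$\mathrm{Err}\le\frac w{np}\Big(1+\frac m{np}\Big).\tag{1}$$

### B. Privacy Analysis

We use the following criterion, for $\epsilon\le1$. Suppose the probability of a view under input $v$ is $\mathcal L_v$ times a factor that does not depend on $v$. Suppose also that for all $v,v'$, with probability at least $1-\delta$ under input $v$,

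$$\mathcal L_v\le(1+\epsilon/2)\nu\quad\text{and}\quad\mathcal L_{v'}\ge(1-\epsilon/4)\nu\tag{2}$$

for some constant $\nu>0$. Then the view is $(\epsilon,\delta)$-LDP, because $(1+\epsilon/2)/(1-\epsilon/4)\le e^\epsilon$.

**Proposition 4.** *Let $\epsilon\le1$, let $I$ be a uniformly random set of $\tau$ runs, and put $\mu=m/(2M)$. Thinned Replay is private against $\mathsf{Adv}_u$ in each of these cases:*

- *(i) $\tau=1$ and $K\le\epsilon^2m/(400L)$;*
- *(ii) $\mu\le1$ and $36\cdot2^\tau K\le\delta\epsilon^2M\mu^\tau$.*

*Proof.* Reveal $I$ to the adversary. Let $n_{t,y}$ count the fake reports equal to $y$ in run $t$. By the multinomial formula, the likelihood of an active run, as a function of the victim's report, is proportional to the observed count of that report. So we may take

$$\mathcal L_v=\sum_{y\in\Omega}P_v(y)\prod_{t\in I}\big(n_{t,y}+\mathbf 1\{y=y^\circ\}\big).$$

Let $\mathcal L^0_v\le\mathcal L_v$ be the same sum without the indicators. Its mean is $\nu=\mu^\tau$. Condition (2) holds if $\mathcal L_v^0$ and $\mathcal L^0_{v'}$ are within $\epsilon\nu/4$ of $\nu$ and $\mathcal L_v-\mathcal L_v^0\le\epsilon\nu/4$.

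In case (i), $\mathcal L_v^0$ is a sum of $m$ independent terms in $[0,K/M]$. By the Chernoff bound, the first two conditions fail with total probability at most $4e^{-\epsilon^2m/(96K)}\le\delta$. The third always holds, since $K/M\le\epsilon\nu/4$.

In case (ii), we have $\mathbb En_{t,y}^2\le2\mu$, and $\mathbb E\,n_{t,y}n_{t,y'}\le\mu^2$ for $y\ne y'$. Therefore

$$\mathrm{Var}\,\mathcal L_v^0\le\frac KM(2\mu)^\tau,\qquad\mathbb E[\mathcal L_v-\mathcal L_v^0]\le\frac KM(1+\mu)^\tau\le\frac KM2^\tau .$$

Chebyshev's and Markov's inequalities bound the failure probability by $(32/\epsilon^2+4/\epsilon)\,2^\tau K/(M\mu^\tau)\le\delta$. ∎

When there are many runs, it pays to keep $I$ secret. The next proof shows that fresh fake reports then imitate a large population of memoizing users. It adapts the blanket and clone decompositions [4, 11] to the sequence of counts of one report across all runs.

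**Proposition 5.** *Let $\epsilon\le1$ and $K\le\epsilon^2\min\{m,d\}/(400L)$. Use Hadamard response, and let each run be active independently with probability $p$, where*

$$1/T\le p\le\min\big\{1,\sqrt{m/(192LdT)}\big\}.$$

*Then Thinned Replay is private against $\mathsf{Adv}_u$.*

*Proof.* First give each run $\mathrm{Poi}(m/2)$ fake reports instead of $m$. The adversary sees their number and can pad it to $m$. This reproduces the true view up to total variation distance $Te^{-m/6}$.

The fake counts are now independent Poisson variables. Their mean is $m/4$ for $\bot$ and $\mu=m/(4M)$ for each $y\in\Omega$. Since $M\le4d$, we have $p^2\le\mu/(12LT)$.

Let $z_t$ be the observed number of blanks in run $t$. The vector $z$ is independent of $y^\circ$, and its law does not depend on $v$. Except with probability $Te^{-m/32}$, every $z_t$ is at least $m/8$. Fix such a $z$. By Bayes' rule, the runs are still active independently, now with probabilities

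$$p_t=\frac{pm/4}{pm/4+(1-p)z_t}\le2p .$$

Given $y^\circ$, the count sequences of the different reports $y\in\Omega$ are independent. For $y\ne y^\circ$ the sequence has law $Q_0=\mathrm{Poi}(\mu)^{\otimes T}$. For $y^\circ$ it has a law $Q_1$ with

$$\frac{Q_1(x)}{Q_0(x)}=\prod_t\Big(1-p_t+\frac{p_tx_t}\mu\Big)\le e^{\psi(x)},\qquad\psi(x)=\sum_t\frac{p_t}\mu(x_t-\mu).$$

Since $p\ge1/T$, we have $Lp_t/\mu\le1$. On $[0,1]$ we have $e^u-1-u\le u^2$ and $e^u-1\le2u$. These give

$$\mathbb E_{Q_1}e^{L\psi}\le\exp\Big((L^2+2L)\sum_t\frac{p_t^2}\mu\Big)\le e^L .$$

Thus $Q_1(\psi>2)\le e^{-L}$. Let $\tilde Q_1$ be $Q_1$ conditioned on $\psi\le2$. As $e^{-L}\le1/16$, we have $\tilde Q_1\le8Q_0$. So $Q_0=\frac18\tilde Q_1+\frac78Q_2$ for some distribution $Q_2$.

Replace $Q_1$ by $\tilde Q_1$, at a cost of $e^{-L}$ in total variation. Let $X^0$ contain each $y\in\Omega$ independently with probability $1/8$, and let $X=X^0\cup\{y^\circ\}$. The modified view is a post-processing of $X$: draw the sequence of $y$ from $\tilde Q_1$ if $y\in X$, and from $Q_2$ otherwise.

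For the view $X$ we may take $\mathcal L_v=P_v(X)$. The quantity $P_v(X^0)$ has mean $\nu=1/8$ and is a sum of independent terms in $[0,K/M]$. The victim adds at most $K/M\le\epsilon\nu/4$. So (2) fails with probability at most $4e^{-\epsilon^2M/(384K)}\le4e^{-L}$.

Since $m\ge400L$, the three approximations above total at most $(2T+1)e^{-L}$. The final additive privacy parameter is at most $4e^{-L}+(1+e)(2T+1)e^{-L}\le16Te^{-L}=\delta$. ∎

Both propositions also hold under losses. The adversary can simulate a lost run by replacing it with new fake reports.

### C. Utility Analysis

*Proof of the upper bound in Theorem 1.* Use affine hashing with a fixed $q$, and let $I$ be a random set of $\tau$ runs. Then $\mu\le1$, and $M\mu^\tau$ has order $d^{1-\tau(1-a)}$, which tends to infinity. For large $d$, Proposition 4(ii) gives privacy, with $\min\{\epsilon,1\}$ in place of $\epsilon$. By (1) with $p=\tau/T$, we have $n\,\mathrm{Err}\le(1+o(1))\,wT/\tau$. Now let $q\to\infty$. ∎

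*Proof of the upper bound in Theorem 2.* Take the best of three protocols, all based on Hadamard response.

- Memoizing an $\epsilon$-LDP report, with no fake reports, gives error at most $64/(n\epsilon^2)$.
- Proposition 4(i) and (1) give error at most $32T/(n\kappa)$.
- Let $p=\min\{1,\sqrt{m/(192LdT)}\}$. If $p\ge1/T$, Proposition 5 and (1) give error at most $32/(n\kappa p)$.

Finally, $\max\{\epsilon^2,\kappa/T,\kappa p\}\gtrsim\rho^\star/\sqrt L$. ∎

## V. Security Analysis

We now prove the lower bounds. A general protocol need not ever repeat a report, so an intersection attack is not enough. Instead, we represent each report by the direction in which it moves the posterior of the user's value. If all runs are informative while the whole tuple is LDP, these directions must be aligned. We show that fake reports can conceal only a limited amount of alignment.

### A. Information in a Report

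Let the victim's value $V$ be uniform on $[d]$, and put $\xi=\sqrt d\,(\mathbf e_V-\mathbf 1/d)$. The *score* of an observation $O$ is $s(O)=\mathbb E[\xi\mid O]\in\mathbf 1^\perp$. Its $v$-th coordinate is $(\ell_v-1)/\sqrt d$, where $\ell_v=\Pr[O\mid V=v]/\Pr[O]$.

**Lemma 6.** *If $O$ is $\epsilon_l$-LDP, then $|s(O)|^2\le\kappa$ always. If it is also $(\epsilon,\delta)$-LDP, then $\mathbb E|s(O)|^2\le\kappa_s$.*

*Proof.* The numbers $\ell_v$ have average $1$ and lie in an interval $[x,Kx]$. Their variance is therefore at most $(1-x)(Kx-1)\le\kappa$.

For the second claim, fix $v$. Since $\ell_v\le K$,

$$(\ell_v-e^\epsilon)(\ell_v-e^{-\epsilon})\le K(\ell_v-e^\epsilon)_++(1-e^\epsilon\ell_v)_+ .$$

By privacy, each positive part has expectation at most $\delta$. The left side has expectation $\mathbb E(\ell_v-1)^2-(e^\epsilon-1)^2/e^\epsilon$. Average over $v$. ∎

Let $s_t(y)=\mathbb E[\xi\mid Y_t=y]$, with $s_t(y)=0$ if users never send $y$ in run $t$. For a subspace $U\subseteq\mathbf 1^\perp$ with orthogonal projection $\Pi$, define

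$$S=\Pi s(Y),\qquad S_t(y)=\Pi s_t(y),\qquad\rho_t=\mathbb E|S_t(Y_t)|^2,\qquad\rho=\frac1T\sum_t\rho_t .$$

All these vectors have squared norm at most $\kappa$, so $\rho\le\kappa$. Since $S_t(Y_t)=\mathbb E[S\mid Y_t]$, we also have $\rho_t=\mathbb E\langle S,S_t(Y_t)\rangle$.

The next lemma is the van Trees argument [5, 14], restricted to $U$.

**Lemma 7.** *Let $k=\dim U$ and $\gamma\in(0,1)$. Then*

$$\sqrt{\mathrm{Err}}\ \ge\ \frac kd\Big(\frac{n\rho}{1-\gamma}+\frac{40d^2}{\gamma^2}\Big)^{-1/2}-(nd)^{-1/2}.$$

*For unbiased estimators, the expression in the large parentheses can be replaced by $n\rho$.*

*Proof.* Let $b=\gamma/(2d)$. Draw $\theta\in[-b,b]^d$ with independent coordinates of density $b^{-1}\cos^2(\pi x/2b)$. This density has Fisher information $\pi^2/b^2\le40d^2/\gamma^2$. Draw the users' values independently from $p_\theta=\mathbf 1/d+\theta-\bar\theta\mathbf 1$, where $\bar\theta$ is the mean coordinate. Every entry of $p_\theta$ is at least $(1-\gamma)/d$.

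A report in run $t$ now has law $\Pr[Y_t=y]\,(1+\sqrt d\langle\theta,s_t(y)\rangle)$, and the second factor is at least $1-\gamma$. Let $\Psi$ be the gradient in $\theta$ of the log joint density of $\theta$ and the $n$ reports. Then

$$\mathbb E|\Pi\Psi|^2\le\frac{nd\rho_t}{1-\gamma}+\frac{40d^3}{\gamma^2}.$$

The estimate $\hat f_t$ is a randomized function of the $n$ reports. Integration by parts gives $\mathbb E\langle\hat f_t-p_\theta,\Pi\Psi\rangle=k$. By Cauchy–Schwarz, $\mathbb E|\hat f_t-p_\theta|^2\ge k^2/\mathbb E|\Pi\Psi|^2$. Average over $t$ using convexity. Then apply the triangle inequality in $L^2$, with $\mathbb E|f-p_\theta|^2\le1/n$.

For unbiased estimators, fix $\theta=0$ and drop the prior. The same identity follows by differentiating $\mathbb E_\theta\hat f_t=p_\theta$. ∎

### B. Two Explanations of One View

Call the reports that the adversary cannot remove, other than the victim's, the *cover*. Write it as $C=(C_1,\dots,C_T)$. It is independent of $(V,Y)$. Against $\mathsf{Adv}_u$, the cover is $F$. Against $\mathsf{Adv}$, it also includes the reports of the other users, whose values we fix.

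Let $A_t$ indicate that the victim's report is present in run $t$. Without losses, $A_t=1$. With losses, we take the $A_t$ to be fair bits, independent of each other and of $(V,Y,C)$. The view is

$$Z=\big(A,\ (C_t+A_t\{Y_t\})_{t\le T}\big).$$

For each fixed $A$, this view is both $\epsilon_l$-LDP and $(\epsilon,\delta)$-LDP. Since $\mathbb E[S\mid Z]=\Pi s(Z)$, Lemma 6 gives

$$\mathbb E\big[\,|\mathbb E[S\mid Z]|^2\ \big|\ A\big]\le\kappa_s .\tag{3}$$

Given $Z$, draw an independent copy $(Y',C')$ of $(Y,C)$ from the posterior. This second explanation has three properties.

- $(A,Y',C')$ has the same law as $(A,Y,C)$.
- If $A_t=0$, then $C'_t=C_t$.
- If $A_t=1$, then $C_t+\{Y_t\}=C_t'+\{Y_t'\}$. If moreover $Y_t'\ne Y_t$, then $Y_t'\in C_t$ and $Y_t\in C_t'$.

Wherever the explanations disagree, the victim's true report is part of $C'$. Since $C'$ is distributed as an ordinary cover, those reports cannot be more aligned than cover reports are by chance.

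### C. Few Runs

*Proof of the lower bound in Theorem 1.* Fix $\gamma,\zeta\in(0,1)$. All $o(1)$ terms below are uniform over protocols.

The matrix $\sum_t\mathbb E\sum_{y\in C_t}s_t(y)s_t(y)^\top$ has trace at most $Tm\kappa$. Let $U$ be spanned by its eigenvectors in $\mathbf 1^\perp$ with eigenvalue at most $\eta=Tm\kappa/(\gamma d)=o(1)$. Then $\dim U\ge(1-\gamma)d-1$. For every fixed $x\in U$ with $|x|^2\le\kappa$,

$$\mathbb E\sum_{y\in C_t}\langle x,S_t(y)\rangle^2\le\eta\kappa.\tag{4}$$

Join two cover reports $y\in C_t$ and $y'\in C_{t'}$, with $t\ne t'$, if $|\langle S_t(y),S_{t'}(y')\rangle|>\zeta\kappa$. By (4), a fixed report has at most $\eta/(\zeta^2\kappa)=O(m/d)$ expected neighbors in any other run.

Call the cover *bad* if this graph contains a tree on $\tau+1$ reports from distinct runs. This is impossible if $\tau=T$. Otherwise, fix the runs and the shape of the tree, for which there are $O(1)$ choices. Remove leaves one at a time, using the independence of the runs. This bounds the expected number of such trees by

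$$O\big(m(m/d)^\tau\big)=O\big(d^{1-(\tau+1)(1-a)}\big)=o(1).$$

So $C$ is bad with probability $o(1)$, and the same holds for $C'$.

Put $u_t=S_t(Y_t)\mathbf 1\{Y'_t\ne Y_t\}$ and $u_t'=S_t(Y_t')\mathbf 1\{Y'_t\ne Y_t\}$. The nonzero $u_t$ come from reports of $C'$ in distinct runs. If $C'$ is not bad, these reports form connected components of size at most $\tau$. In that case

$$\Big|\sum_tu_t\Big|^2\le\tau\sum_t|u_t|^2+T^2\zeta\kappa .$$

Writing $\alpha=\frac1T\sum_t\mathbb E|u_t|^2$, we obtain

$$\mathbb E\Big|\frac1T\sum_tu_t\Big|^2\le\frac{\tau\alpha}T+\zeta\kappa+o(1).\tag{5}$$

Next we use the identity $S_t(Y_t)=S_t(Y_t')+u_t-u_t'$. A nonzero $u_t'$ comes from a report of $C_t$, and $C_t$ is independent of $Y$. By (4), both $\mathbb E|\langle S,u_t'\rangle|$ and $\mathbb E|\langle S_t(Y_t),u_t'\rangle|$ are at most $\sqrt{\eta\kappa}=o(1)$.

Let $z_t=\mathbb E[S_t(Y_t)\mid Z]$. Take the inner product of the identity with $S_t(Y_t)$, and then with $S$. Conditional independence of the two explanations gives

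$$\rho_t=\mathbb E|z_t|^2+\mathbb E|u_t|^2+o(1),\qquad \rho_t=\mathbb E\langle\mathbb E[S\mid Z],z_t\rangle+\mathbb E\langle S,u_t\rangle+o(1).$$

Let $\beta=\frac1T\sum_t\mathbb E|z_t|^2$. The first equation says that $\alpha+\beta=\rho+o(1)$. The second, together with (3), (5) and Cauchy–Schwarz, gives

$$\rho\le\sqrt{\kappa_s\beta}+\sqrt{\kappa\tau\alpha/T}+\kappa\sqrt\zeta+o(1)\le\sqrt{(\kappa_s+\kappa\tau/T)\,\rho}+\kappa\sqrt\zeta+o(1).$$

Hence $\rho\le\kappa_s+\kappa\tau/T+2\kappa\sqrt\zeta+o(1)$. Apply Lemma 7 with $n/d^2\to\infty$, and then let $\gamma,\zeta\to0$. ∎

### D. Many Runs

When $mT$ exceeds $d$, the cover can contain large aligned groups, and counting trees no longer suffices.

**Proposition 8.** *Under the hypotheses of Theorem 3, there is a subspace $U\subseteq\mathbf 1^\perp$ of dimension at least $d/2$ for which $\rho\lesssim\Phi$.*

The full proof is in the appendix. The idea is as follows. If $\rho$ is much larger than $\kappa_s$, then in a typical run the alternative cover $C_t'$ leans toward the victim's score $S$. A thresholded statistic detects this even from a noisy copy of $S$. But a noisy copy carries little information in total, and the $T$ runs must share it. This limits how far each run can lean.

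*Proof of Theorem 3.* Apply Lemma 7 to this subspace with $\gamma=1/2$. Since $\rho\le\kappa\le d/64$ and $n\ge5120d$, we have $2n\rho+160d^2\le nd/16$. Therefore

$$\sqrt{\mathrm{Err}}\ge\tfrac14(2n\rho+160d^2)^{-1/2}.$$

For unbiased estimators, the same calculation gives $\sqrt{\mathrm{Err}}\ge\frac14(n\rho)^{-1/2}$ for every $n$. Now use $\rho\lesssim\min\{\Phi,\kappa\}$. ∎

*Proof of the lower bound in Theorem 2.* The assumptions give $d\ge400\ln16$, and hence $n\ge5120d$. They also give $\kappa\le d/64$, $\kappa_s\le4\epsilon^2$ and $d^2\le n\rho^\star$. Thus $\min\{\Phi,\kappa\}\lesssim\Lambda^2\rho^\star$, and Theorem 3(a) applies. ∎

### E. Discussion and Guideline

**Choosing Parameters.** Suppose that Theorem 2 applies and that $\epsilon^2\le\kappa/T$. Up to its logarithmic factors, there are three regimes.

| Fake reports per run | Runs in which a user answers | Error relative to one run |
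|---|---|---|
| $m\le d/T$ | $1$ | $T$ |
| $d/T\le m\le dT$ | $\sqrt{mT/d}$ | $\sqrt{dT/m}$ |
| $m\ge dT$ | $T$ | $1$ |

In the first regime, no form of memoization gains more than logarithmic factors over partitioning the users.

**When Fake Reports Are Reused.** If a rerun has the same users, reports and fake reports, it reveals nothing new. This is the cheapest defense when it is available. Theorem 3(b) shows that it fails once the victim's report can be lost, unless the parties react to the loss.

**What Remains Open.** Theorem 2 leaves logarithmic gaps. For many runs with $m>d/T$, our bounds do not match if fake reports may be correlated within a run. We give no matching protocol for case (c) of Theorem 3. The lower bounds do not cover interaction or several separately shuffled messages per user in one run. For biased estimators, they are tight only when $n$ is large, as stated in the theorems.

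## VI. Related Work

**Shuffling and Fake Reports.** Amplification by shuffling is due to [4, 6, 9]. The closest work is that of Wang et al. [1], from which we take the adversaries, the fake reports and the question of reruns. Murakami et al. [18] resist user collusion by adding dummies for each value, but their users add no local noise. Lower bounds for single-message protocols [6, 13, 20] concern one execution. In the regime of Theorem 2, one execution achieves error $O(1/(n\kappa))$, so such bounds cannot show the loss proved here. We know of no earlier lower bound for keeping both guarantees over repeated shuffles.

**Memoization.** RAPPOR [10] introduced permanent randomized response and noted that it can make reports linkable. Later work refines memoization in the local model [3, 7]. Erlingsson et al. [8] shuffle re-randomized fragments of a memoized report, and their attack model sets aside reports that can be linked. Our lower bounds apply to any such two-layer randomizer that sends one message per run.

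**Intersection Attacks.** Persistent behavior is known to defeat mix networks [15, 17], and Oya et al. [19] study how much dummy traffic helps. That work studies profiling attacks under given traffic models. Here the encoding is chosen by the protocol, and we optimize over all encodings.

**Techniques.** Barnes et al. [5] use Fisher information and the van Trees inequality for LDP lower bounds. Comparing the truth with a posterior sample is standard in the study of planted problems [24]. Perturbing a vector by Gaussian noise to limit its information comes from PAC-Bayesian margin bounds [16]. Our use of random attendance bits resembles the conditional mutual information method [21].

## VII. Conclusions

We studied single-message shuffle protocols that must keep both a local and an amplified guarantee over several runs. With fresh fake reports, user collusion and sufficiently many users, we found the limiting cost for a fixed number of runs. Under the conditions of Theorem 2, we found the cost for any number of runs up to logarithmic factors. In both cases it suffices to memoize one report from a small report space and to repeat it only as often as the fake reports can conceal.

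## References

[1] T. Wang, B. Ding, M. Xu, Z. Huang, C. Hong, J. Zhou, N. Li, S. Jha. Improving utility and security of the shuffler-based differential privacy. arXiv:1908.11515.

[2] J. Acharya, Z. Sun, H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. AISTATS 2019.

[3] H. Arcolezi, C. Pinzón, C. Palamidessi, S. Gambs. Frequency estimation of evolving data under local differential privacy. EDBT 2023.

[4] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[5] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.

[6] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[7] B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. NeurIPS 2017.

[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, S. Song, K. Talwar, A. Thakurta. Encode, shuffle, analyze privacy revisited. arXiv:2001.03618.

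[9] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. SODA 2019.

[10] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS 2014.

[11] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.

[12] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021.

[13] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[14] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

[15] D. Kesdogan, D. Agrawal, S. Penz. Limits of anonymity in open environments. Information Hiding 2002.

[16] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS 2002.

[17] N. Mathewson, R. Dingledine. Practical traffic analysis: Extending and resisting statistical disclosure. PET 2004.

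[18] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362.

[19] S. Oya, C. Troncoso, F. Pérez-González. Do dummies pay off? PETS 2014.

[20] A. Shvets. Growing alphabets in canonical shuffle experiments. arXiv:2603.18080.

[21] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[22] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security 2017.

[23] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Transactions on Information Theory, 2018.

[24] L. Zdeborová, F. Krzakala. Statistical physics of inference: Thresholds and algorithms. Advances in Physics, 2016.

## Appendix: Proof of Proposition 8

We use the notation of Section V-B. Each $C_t$ has at most $N$ reports. If the fake reports are independent within runs, so is the cover. Write $\mathbb E_t$ for expectation given $A_t=1$, and $\operatorname{avg}_t$ for the average over runs. Under $\mathbb E_t$, each of $(Y,C)$ and $(Y',C')$ keeps its unconditional law.

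**The Subspace.** The matrix $\mathbb E\,s(Y)s(Y)^\top$ has trace at most $\kappa$. Let $U$ be spanned by its eigenvectors in $\mathbf 1^\perp$ with eigenvalue at most $4\kappa/d$. Then $\dim U\ge d-1-d/4\ge d/2$, and

$$\mathbb E\langle S,u\rangle^2\le4\kappa/d\quad\text{for every unit vector }u\in U.\tag{6}$$

We may assume that $\rho\ge\kappa/T$, since otherwise there is nothing to prove.

By conditional independence and (3), $\mathbb E_t\langle S,S_t(Y_t')\rangle\le\sqrt{\kappa_s\rho_t}$. Hence

$$\rho-\sqrt{\kappa_s\rho}\le\operatorname{avg}_t\mathbb E_t\langle S,\,S_t(Y_t)-S_t(Y_t')\rangle.\tag{7}$$

**Splitting into Scales.** Put

$$\lambda_j=2^j\sqrt\rho/16,\qquad B=\sqrt{2\ln(2NT)},\qquad\sigma_j=\lambda_j/(2B).$$

Let $J$ be the least index with $\lambda_J\ge\sqrt\kappa$. Then $\lambda_J\le2\sqrt\kappa$ and $J+1\lesssim\ln(2T)$. Define noisy scores $W_j=S+\sigma_jG_j$, where the $G_j$ are standard Gaussian vectors in $U$, independent of each other and of everything else.

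Fix a run $t$. For any report $y$, write $S_t(y)=r\,u$, where $r\ge0$ and $u\in U$ is a unit vector. Let $j(y)$ be the least $j\ge0$ with $\lambda_j\ge r/16$. Then $j(y)\le J$ and $\lambda_{j(y)}\le\sqrt\rho/16+r/8$.

Let $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. For $0\le j\le J$, define

$$q_j(y)=r\,\mathrm{soft}_{\lambda_j}(\langle W_j,u\rangle),\qquad g_j(y)=\mathbf 1\{j\ge j(y)\}\,\big(q_j(y)-q_{j+1}(y)\big),$$

with $q_{J+1}=0$. The sum $\sum_jg_j(y)$ telescopes to $q_{j(y)}(y)$. Its mean over the Gaussians differs from $\langle S,S_t(y)\rangle$ by at most

$$r\lambda_{j(y)}\le r\sqrt\rho/16+r^2/8 .$$

For $y=Y_t$, and also for $y=Y_t'$, the expectation of this error averaged over $t$ is at most $3\rho/16$. So (7) becomes

$$\tfrac58\rho-\sqrt{\kappa_s\rho}\le\sum_{j=0}^J\operatorname{avg}_tD_{t,j},\qquad D_{t,j}=\mathbb E_t[g_j(Y_t)-g_j(Y_t')].\tag{8}$$

**Moment Bounds.** Fix $y$ and $S$, and put $x=\langle S,u\rangle$. For $j<J$, the term $x$ cancels in the difference, so

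$$|q_j-q_{j+1}|\le r\big(3\lambda_j+\sigma_j|\langle G_j,u\rangle|+\sigma_{j+1}|\langle G_{j+1},u\rangle|\big).$$

For $j=J$ we have $|x|\le\lambda_J$. In both cases, the mean of $g_j(y)^2$ over the Gaussians is at most $36r^2\lambda_j^2$. The Gaussians are independent of $(A,Y,Y')$, so

$$\mathbb E_t\,g_j(Y_t)^2\le36\lambda_j^2\rho_t,\qquad\mathbb E_t\,g_j(Y_t')^2\le36\lambda_j^2\rho_t.\tag{9}$$

Now fix only $y$, and let $S$ be random. For $i\le J$ and a standard normal variable $G$,

$$|\mathrm{soft}_{\lambda_i}(x+\sigma_iG)|\le(|x|-\lambda_i/2)_++\sigma_i(|G|-B)_+ .$$

The first term is at most $\min\{|x|,\,x^2/(2\lambda_i)\}$. The first two moments of $(|G|-B)_+$ are at most $e^{-B^2/2}=1/(2NT)$. Also $\sigma_i\le\sqrt\kappa$, and $r\le16\lambda_j$ whenever $g_j(y)\ne0$. Apply these facts with $i=j$ and, if $j<J$, with $i=j+1$. Together with (6), they give

$$\mathbb E\,g_j(y)^2\lesssim\lambda_j^2\Big(\frac\kappa d+\frac\kappa{NT}\Big),\qquad\mathbb E|g_j(y)|\lesssim\frac\kappa d+\frac\kappa{NT}.$$

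The cover $C$ is independent of $S$ and the Gaussians. With $\omega=N\kappa/d+\kappa/T$, it follows that

$$\mathbb E\sum_{y\in C_t}g_j(y)^2\lesssim\lambda_j^2\omega,\qquad\mathbb E\sum_{y\in C_t}|g_j(y)|\lesssim\omega.\tag{10}$$

**The Information Budget.** Fix $j$. Write $g=g_j$ and $W=(W_j,W_{j+1})$, and note that $g$ is determined by $W$ and $t$. Comparing the law of $W$ given $S$ with pure noise gives

$$I(S;W)\le\frac\kappa{2\sigma_j^2}+\frac\kappa{2\sigma_{j+1}^2}\le\frac\kappa{\sigma_j^2}.$$

Let $\mathcal P_t$ be the law of $(C_t',W)$ given $A_t=1$. Let $\mathcal Q_t$ be the law of $(C_t,W)$, which is a product measure. Define

$$\Delta_t=\int\frac{(d\mathcal P_t-d\mathcal Q_t)^2}{d\mathcal P_t+d\mathcal Q_t}.$$

Let $\mathrm{JS}_t$ be the mutual information between a fair bit and a sample drawn from $\mathcal P_t$ or $\mathcal Q_t$ according to that bit. Pinsker's inequality, applied to the posterior of the bit, gives $\Delta_t\le4\,\mathrm{JS}_t$. Using $\mathcal Q_t$ as a reference measure gives $\mathrm{JS}_t\le\frac12\mathrm{KL}(\mathcal P_t\|\mathcal Q_t)$.

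In case (a), $\mathrm{KL}(\mathcal P_t\|\mathcal Q_t)=I(C_t';W)$, and the $C_t'$ are independent. Therefore

$$\sum_tI(C_t';W)\le I(C';W)\le I(S;W).$$

In cases (b) and (c), the pair $(C_t',W)$ has law $\mathcal Q_t$ given $A_t=0$, so $\mathrm{JS}_t=I(A_t;C_t',W)$. The bits $A_t$ are independent of each other, and $A$ is independent of $C'$. Therefore

$$\sum_tI(A_t;C_t',W)\le I(A;C',W)=I(A;W\mid C')\le I(A,C';W)\le I(S;W).$$

In every case, $\sum_t\Delta_t\le16\kappa B^2/\lambda_j^2$.

For any statistic $X_t$, Cauchy–Schwarz gives

$$|\mathbb E_{\mathcal P_t}X_t-\mathbb E_{\mathcal Q_t}X_t|^2\le\Delta_t\,(\mathbb E_{\mathcal P_t}X_t^2+\mathbb E_{\mathcal Q_t}X_t^2).$$

Consequently, if both second moments are $\lesssim\lambda_j^2(\rho_t+\omega)$ for every $t$, then

$$\operatorname{avg}_t|\mathbb E_{\mathcal P_t}X_t-\mathbb E_{\mathcal Q_t}X_t|\lesssim B\sqrt{\kappa(\rho+\omega)/T}.\tag{11}$$

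**Cover Independent within Runs.** For a multiset $c$, let

$$X_t(c,W)=\sum_{y\in c}g(y)-\mathbb E\Big[\sum_{y\in C_t}g(y)\ \Big|\ W\Big].$$

Under $\mathcal Q_t$ this has mean zero. By independence and (10), its second moment is $\lesssim\lambda_j^2\omega$. When $A_t=1$,

$$X_t(C_t',W)=X_t(C_t,W)+g(Y_t)-g(Y_t').$$

So $\mathbb E_{\mathcal P_t}X_t=D_{t,j}$, and (9) gives the required second moment under $\mathcal P_t$. By (11),

$$\operatorname{avg}_tD_{t,j}\lesssim B\sqrt{\kappa(\rho+\omega)/T}.$$

Insert this into (8), and use $\omega\le\rho+N\kappa/d$. We get

$$\rho\lesssim\sqrt{\kappa_s\rho}+\Lambda\sqrt{\kappa\rho/T}+\Lambda\kappa\sqrt{N/(dT)}.$$

By the arithmetic–geometric mean inequality,

$$\rho\lesssim\kappa_s+\Lambda^2\kappa/T+\Lambda\kappa\sqrt{N/(dT)}\lesssim\Phi .$$

**Arbitrary Cover.** Let $X_t(c,W)=g(y^*)$, where $y^*$ maximizes $|g|$ over $c$, with ties broken in a fixed order. Set $X_t=0$ if $c$ is empty.

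When $A_t=1$, we have $C_t'\subseteq C_t+\{Y_t\}$. So (9) and (10) give the second moments needed for (11).

Let $R=\sum_{y\in C_t}|g(y)|$, so that $|X_t(C_t,W)|\le R$. We claim that when $A_t=1$,

$$\big|X_t(C_t',W)-\big(g(Y_t)-g(Y_t')\big)\big|\le3R .$$

If $Y_t'=Y_t$, then $C'_t=C_t$ and the claim holds. Otherwise $Y_t'\in C_t$, so $|g(Y_t')|\le R$, and also $Y_t\in C_t'$. If $|g(Y_t)|>R$, then $X_t(C_t',W)=g(Y_t)$. If not, both of these quantities are at most $R$ in absolute value. This proves the claim.

It follows that

$$D_{t,j}\le|\mathbb E_{\mathcal P_t}X_t-\mathbb E_{\mathcal Q_t}X_t|+4\,\mathbb ER,$$

and $\mathbb ER\lesssim\omega$ by (10). The previous calculation therefore holds with one additional term, of order $\omega\ln(2T)$. Since $\sqrt{N/(dT)}\le1/T+N/d$, we conclude that

$$\rho\lesssim\kappa_s+\Lambda^2\kappa\,(1/T+N/d)=\Phi .\qquad∎$$
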